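# Conditions for Existence and Completeness of Structured Equilibria in Finite-Action Dynamic Games with Dependent Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—Heydaribeni and Anastasopoulos studied games in which players receive conditionally independent private signals of a hidden state and see each other's actions. They showed that any solution of a fixed point equation in beliefs is a structured perfect Bayesian equilibrium (PBE). We ask when solutions exist and which equilibria they capture. We assume finite action sets and signals that we call regular. Gaussian measurements are regular. On a finite state space, so is a dense $G_\delta$ set of the action-dependent kernels whose log-likelihood ratios have densities.

Suppose the rewards are rich, meaning that each action is dominant by a sufficient margin in some extreme states. Then the equation has a pure solution, for a finite or an infinite horizon, and every Bayesian Nash equilibrium (BNE) agrees almost surely with such a solution. For arbitrary rewards, finitely many states and a finite horizon, pure structured BNE exist and produce every BNE outcome. In that setting, pure structured PBE also produce the outcome of every PBE with proper off-path beliefs. The proofs show that the public belief determines the public history. Two examples mark the limits of these results.

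## I. Introduction

In a dynamic game with asymmetric information, one would like each player to act on a few beliefs instead of her whole history. Heydaribeni and Anastasopoulos [1] identified such beliefs when signals are conditionally independent given a hidden state $V$. Player $i$ keeps a private belief $\xi^i_t$ on $V$, and everyone keeps a public belief $\pi_t$ on the private beliefs given $V$. Their main theorem [1, Thm. 1] says that a solution of a fixed point equation in $(\xi^i_t,\pi_t)$ is a PBE.

That theorem does not say whether a solution exists, or whether the solutions miss some equilibria. Both questions have the same source. Two public histories may lead to the same $\pi_t$, while the incentives at an earlier time require different play after them. Which histories merge depends on the strategies, so the usual fixed point arguments do not apply. Section VI shows that a structured equilibrium can indeed fail to exist in the model of [1].

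Our first contribution is a condition on the signals alone, called regularity, that prevents such mergers in finite-action games. A pure action cuts the distribution of a player's private statistic down to a subset, and the next signal smooths the result. With regular signals, all the cuts can be recovered from the last distribution. We prove that Gaussian signals are regular. We also prove that, on a finite state space, regularity is generic among kernels whose log-likelihood ratios have densities (Theorem 1).

Our second contribution concerns regular signals and rich rewards. In this case the equation of [1] has a pure solution, and its solutions include every BNE up to null sets (Theorem 2). The number of players is arbitrary, the horizon may be infinite, and the actions may control the signals. Actions do signal private information in these equilibria.

Our third contribution drops all conditions on the rewards, for regular signals, finitely many states and a finite horizon (Theorem 3). Pure structured BNE then exist and attain every BNE outcome. Moreover, every PBE with proper beliefs has the same outcome as a solution of the equation of [1].

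### A. Literature Review

Belief-based equilibria extend the Markov perfect equilibria of [2]. For finite games, their existence was proved in [3] under the assumption that the common belief does not depend on the strategies. Decompositions that allow signaling were developed in [4], [5], [6], where existence is treated for special classes or left open. The preprint [7] states a general existence theorem for independent types. We do not rely on it, in view of the later counterexample in [8], which refutes the existence conjecture of [4].

After [1], the closest work is [9]. There, certain strategy-independent compressions are shown to preserve equilibrium payoffs. The authors ask whether a strategy-dependent compression can guarantee existence, or preserve all equilibria. Their games are finite. Our results give both properties for the strategy-dependent compression of [1], in classes of games with continuous signals. In a delayed sharing model, [10, Prop. 2] observes that an equilibrium can be written in terms of information states if the information-state maps are injective. No conditions on the primitives are given there for this injectivity. Finding such conditions is the main task here.

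Several of our tools are standard:

- The reduction of a private history to a sufficient statistic follows [1], [9].
- The existence of an unstructured BNE (Lemma 3) combines the compactness method of [11], [12] with realization plans [13]. See [14] for a general existence theory.
- Lemma 4 refines the purification theorem of [15] so that it yields open sets.
- Richness is modeled on the dominance assumptions of [16], [17].
- The division estimate in Appendix A is of the type used in [18].

Sections II and III give the model and the solution concept. Section IV contains the results, and Section V applies them to a Gaussian game. Section VI has the examples, and Section VII concludes. The longer proofs are in the Appendices.

### B. Notation

Superscripts index players, subscripts index time, and $-i$ stands for the opponents of $i$. A prime denotes transposition and $*$ denotes convolution. We identify a density with its measure. Balls are open and nonempty. Unless a measure is named, "a.e." and "null" refer to Lebesgue measure. We drop the player index when it is fixed.

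## II. Model

There are $N$ players and a horizon $T\le\infty$. Player $i$ has a finite action set $\mathcal A^i$ with at least two elements, and $\mathcal A=\prod_i\mathcal A^i$. A static state $V\sim Q_V$ takes values in $\mathcal V$.

At time $t$, player $i$ privately observes $X^i_t\sim Q^i_X(\cdot|V,A_{t-1})$. Given $(V,A_{t-1})$, the signals are independent of each other and of the past. Here $A_0=a_0$ is a dummy symbol, and $\mathcal A_0=\mathcal A\cup\{a_0\}$. The players then act simultaneously, and the actions become public.

Player $i$ maximizes the expected sum of the unobserved rewards $r^i_t(V,A_t)$. We assume that
$$R(v)=\sum_i\sum_t\max_a|r^i_t(v,a)|$$
is $Q_V$-integrable. A discount factor can be absorbed into $r^i_t$.

The kernels have the form
$$Q^i_X(dx|v,a)=\exp\big(\eta^i(v)'x-\kappa^i_a(v)\big)f^i_a(x)\,dx. \tag{1}$$
Here $f^i_a$ is a probability density on $\mathbb R^{d_i}$ with $d_i\ge1$, and $\eta^i(V)$ is not almost surely contained in an affine hyperplane. We consider two models.

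*Finite model.* The set $\mathcal V$ is finite and $Q_V$ has full support. We put $\omega(s)=\sum_v e^{\eta(v)'s}$.

In this model (1) is a mild restriction. Let $\mathcal V=\{0,\dots,d\}$, and take any signal whose laws in the different states are mutually absolutely continuous. Its vector of log-likelihood ratios against state $0$ carries all its information on $V$. If this vector has a density on $\mathbb R^d$, it satisfies (1) with $\eta(0)=0$, $\eta(v)=e_v$ for $v\geq1$, and $\kappa=0$. We call this the *canonical* form.

The canonical kernels of a player make up $\mathfrak F^{\mathcal A_0}$, where
$$\mathfrak F=\Big\{f\ge0:\ \int e^{\eta(v)'x}f(x)\,dx=1\text{ for all }v\Big\}.$$
The space $\mathfrak F$ is complete for the distance $\int\omega|f-\tilde f|$, which adds up the total variation distances over the states.

*Gaussian model.* Here $\mathcal V=\mathbb R^d$, and the prior is any law that is not concentrated on an affine hyperplane. After the action profile $a$, player $i$ observes $v$ plus $N(0,\mathbf Q^i/\tau^i_a)$ noise, where $\mathbf Q^i\succ0$ and $\tau^i_a>0$. Multiplying the observation by $\tau^i_a(\mathbf Q^i)^{-1/2}$ gives (1) with $\eta^i(v)=(\mathbf Q^i)^{-1/2}v$ and $f^i_a=N(0,\tau^i_a\mathbf I)$.

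We write $h=a_{1:t-1}$ for a public history and $ha$ for its extension by $a$. We write $x$ for a player's signals $x_{1:t}$ and $s$ for their sum. The likelihood of $x$ is
$$\ell^i_h(v,s)=\exp\Big(\eta^i(v)'s-\sum_{n=0}^{t-1}\kappa^i_{a_n}(v)\Big).$$
In both models it is bounded in $v$ for fixed $s$. It satisfies
$$\int\ell^i_{ha}(v,s+y)f^i_a(y)\,dy=\ell^i_h(v,s). \tag{2}$$

## III. Solution Concept

A strategy of player $j$ is a Borel kernel $g^j(\cdot|x,h)$ on $\mathcal A^j$. A BNE is a profile from which no player gains by switching to any other strategy. The *outcome* of a profile is the law of $(V,A_{1:T})$.

We describe beliefs by measures $M^j_h$ on the signal histories of player $j$. Let $M^j_\emptyset=f^j_{a_0}$ and
$$M^j_{ha}(dx,dy)=g^j(a^j|x,h)\,M^j_h(dx)\,f^j_a(y)\,dy. \tag{3}$$
After the last period, $y$ is a dummy signal. Let $m^j_h$ be the image of $M^j_h$ under $x\mapsto s$, and let
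$$\Lambda^j_h(v)=\int\ell^j_h(v,s)\,m^j_h(ds),\qquad \Lambda^{-i}_h=\prod_{j\ne i}\Lambda^j_h.$$

The action $a^j$ is *used* at $h$ if the right side of (3) is nonzero. Otherwise we *reset* $M^j_{ha}$ to some nonzero finite measure for which $\Lambda^j_{ha}$ is bounded. An *assessment* is a profile together with a choice of resets. The belief of player $i$ at $(h,x^i)$ is proportional to
$$Q_V(dv)\,\ell^i_h(v,s^i)\prod_{j\ne i}\ell^j_h(v,s^j)\,M^j_h(dx^j). \tag{4}$$
This belief follows Bayes' rule whenever the opponents take used actions, on or off the equilibrium path. It therefore meets the consistency requirement of [1]. A history has positive probability exactly when all its actions are used. Its probability given $v$ is then $\prod_j\Lambda^j_h(v)$.

An assessment is a PBE if every player's continuation strategy is optimal under (4) at every $(h,x^i)$. Its beliefs are *proper* if every reset has the form $M(dx)f^j_a(y)dy$. As in [19], a deviation is then attributed to some distribution of the signals that the deviator had already seen. One example is the *passive* reset $M=M^j_h$.

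The private belief of [1] is
$$\xi^i_h(s)(dv)=\frac{\Lambda^{-i}_h(v)\,\ell^i_h(v,s)\,Q_V(dv)}{Z^i_h(s)}, \tag{5}$$
where $Z^i_h(s)\in(0,\infty)$ is the normalizer. The conditional public belief $\pi^i_h(\cdot|v)$ is the law of $\xi^i_h(S)$ when $S\sim\ell^i_h(v,\cdot)m^i_h/\Lambda^i_h(v)$. Let $\pi_h=(\pi^i_h)_i$. A BNE or PBE is *structured* if, for the beliefs of its assessment,
$$g^i(\cdot|x,h)=\theta^i_t(\pi_h)\big(\cdot\,|\,\xi^i_h(s)\big)\quad\text{for all }i,h,x.$$

With $\gamma^*_t=\theta_t(\pi_t)$, the fixed point equation of [1, Thm. 1] is
$$\gamma^{*,i}_t(\cdot|\xi^i_t)\in\arg\max_{\gamma^i_t(\cdot|\xi^i_t)}\mathbb E\big[r^i_t(V,A_t)+J^i_{t+1}(\Pi_{t+1},\Xi^i_{t+1})\,\big|\,\pi_t,\xi^i_t\big], \tag{6}$$
where $J^i_t(\pi_t,\xi^i_t)$ is the maximum. The next beliefs are the Bayes updates
$$\Pi_{t+1}=F_\pi(\pi_t,\gamma^*_t,A_t),\qquad \Xi^i_{t+1}=F^i(\xi^i_t,\pi_t,\gamma^{*,-i}_t,A_t,X^i_{t+1}).$$
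After unused actions, where the Bayes formulas read $0/0$, the resets supply their values. We say that an assessment *solves* (6) if (6) holds at every pair $(\pi_h,\xi^i_h(s))$, on and off the equilibrium path.

## IV. Structured PBE

### A. Regular Signals

Fix a player and let $P_a\varphi(s)=\int\varphi(s+y)f_a(y)\,dy$. Let $\mathcal D$ be the vector space of functions $\sum_{a\in\mathcal A}P_a\varphi_a$ with $\varphi_a$ Borel. In the finite model we require $|\varphi_a|\le C\omega$ for some $C$. In the Gaussian model we require $P_a|\varphi_a|$ to be finite everywhere.

Members of $\mathcal D$ are continuous. In the finite model this holds because translation is continuous in $L^1(\omega\,dx)$, and the members are also $O(\omega)$. In the Gaussian model they are real analytic (Appendix A).

Let $\mathfrak M$ be the set of nonzero finite positive measures $\mu$ with $\int e^{\eta(v)'s}\mu(ds)<\infty$ for all $v$. Every $m_h$ belongs to $\mathfrak M$. For a nonempty word $w$ over $\mathcal A_0$, let $f_w$ be the convolution of the densities indexed by its letters.

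The kernel is *regular* if it has the following properties.

- **(R1)** Each $f_a$ is positive a.e.
- **(R2)** Each member of $\mathcal D$ is identically zero or is nonzero a.e.
- **(R3)** Let $\mu,\tilde\mu\in\mathfrak M$ each vanish on some ball. If $f_w*\mu=f_{\tilde w}*\tilde\mu$ a.e. on some ball, for nonempty words $w,\tilde w$, then $\mu=\tilde\mu$.

These conditions involve neither the rewards nor the strategies.

**Theorem 1.**

(a) *In either model, the Gaussian kernels $f_a=N(0,\tau_a\mathbf I)$ are regular for all $\tau_a>0$.*

(b) *In the canonical finite model, the regular kernels form a dense $G_\delta$ subset of $\mathfrak F^{\mathcal A_0}$.*

(c) *In the canonical finite model, an uncontrolled kernel $f_a\equiv f\in\mathfrak F$ is regular whenever $f=p*N(0,\tau\mathbf I)$ for a probability measure $p$ and some $\tau>0$. The regular uncontrolled kernels form a dense $G_\delta$ subset of $\mathfrak F$.*

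*Proof:* See Appendix A. ∎

By part (c), any uncontrolled signal with mutually absolutely continuous laws becomes regular when it is accompanied by an arbitrarily weak independent measurement $\sqrt\tau\,\eta(V)+N(0,\mathbf I)$.

### B. Belief Update

Call an assessment *sharp* if the following hold for each player $j$, over the histories at which players move.

- **(S1)** Her action at $h$ is a deterministic function of $s$. It equals $c$ on an open set $O_h(c)$. These sets are disjoint, and the complement of their union is both null and $m_h$-null.
- **(S2)** Each of her reset measures $m_h$ is finitely supported, and different reset histories have different numbers of atoms. For a reset history $h$ and an action $c$ used at $h$, the number of atoms in $O_h(c)$ is at least two and identifies the pair $(h,c)$.

Condition (S2) is vacuous when all actions are used.

**Lemma 1 (Beliefs Determine Histories).** *Suppose all kernels are regular and the assessment is sharp. Then $s\mapsto\xi^i_h(s)$ is injective, and $h\mapsto\pi_h$ is injective on the histories of each length less than $T$. Hence the assessment is structured. If all actions are used at all histories, then $\pi_h$ also determines the length of $h$.*

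*Proof:* See Appendix B. ∎

### C. Equilibrium Strategies

Fix an assessment and a player $i$. Let $W_h/Z_h$ be her largest expected reward-to-go at $(h,x)$. Let $U_h(c,\cdot)/Z_h$ be the same quantity when her current action is $c$.

**Lemma 2.**

(a) *These functions depend on $x$ only through $s$. We have $W_h=\max_cU_h(c,\cdot)$, with $W=0$ after the last period, and*
$$U_h(c,s)=\sum_a\Big[\int\Lambda^{-i}_{ha}(v)\,\ell^i_h(v,s)\,r^i_t(v,a)\,Q_V(dv)+P_aW_{ha}(s)\Big]. \tag{7}$$
*The sum is over the profiles with $a^i=c$ in which every opponent's action is used at $h$. Moreover, $U_h(c,\cdot)\in\mathcal D$.*

(b) *A continuation strategy is optimal if and only if it almost surely chooses maximizers of $U$.*

(c) *Suppose the kernels are regular. A sharp assessment in which all players choose maximizers at every $(h,s)$ is a structured PBE and solves (6).*

*Proof:* See Appendix C. ∎

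**Lemma 3.** *In either model, and for any $T\le\infty$, the game has a BNE.*

*Proof:* See Appendix D. ∎

For a player $i$, a time $t$, an action $c$ and future actions $(c_n)_{n>t}$ of hers, define the margin
$$\begin{aligned}\Delta(v)={}&\min_{b\ne c,\ a^{-i}}\big[r^i_t(v,c,a^{-i})-r^i_t(v,b,a^{-i})\big]\\&-\sum_{n>t}\big[\max_a r^i_n(v,a)-\min_{a^{-i}}r^i_n(v,c_n,a^{-i})\big].\end{aligned}$$
The rewards are *rich* if, for every $i,t,c$, some such margin is positive on a set $\{v:u'\eta^i(v)>\alpha\}$ of positive prior probability.

In the canonical finite model, every singleton is a set of this form. Richness then says that each action is dominant in some state, by more than the opponents can affect later rewards. If a player's reward does not depend on the others' actions, as in social learning, it says only that each action is the unique best one in some state.

**Theorem 2.** *Consider either model, with $T\le\infty$, regular kernels and rich rewards.*

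(a) *There is a pure structured PBE that solves (6).*

(b) *Every BNE agrees almost surely with such a PBE, in which every public history has positive probability. The map $\theta_t$ can be taken independent of $t$.*

*Proof:* See Appendix E. ∎

**Theorem 3.** *Consider the finite model, with $T<\infty$, regular kernels and arbitrary rewards.*

(a) *A pure structured BNE exists, and every BNE has the same outcome as a pure structured BNE.*

(b) *Every PBE with proper beliefs has the same outcome as a pure structured PBE that solves (6).*

*Proof:* See Appendix F. ∎

### D. Discussion

Under its hypotheses, Theorem 2 adds existence and a converse to [1, Thm. 1]. Nothing is lost by restricting attention to pure, sequentially rational and structured strategies. Richness puts no lower bound on the prior probability of the states in which actions are dominant.

The proofs also show the price of this completeness. In the equilibria constructed here, $\pi_t$ has a time-invariant domain but forgets no public action. So the theorems do not promise any saving in computation.

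In Theorem 3 the constructed resets are finitely supported. They are allowed by the definition of PBE in [1], but they are not proper.

## V. Gaussian Model with Two Actions

Take the information structure of the LQG model in [1]. Thus $V\sim N(0,\mathbf\Sigma)$ and $X^i_t=V+W^i_t$, with $\mathbf\Sigma$ and the noise covariances positive definite. Let each $\mathcal A^i$ consist of two vectors $b^i,c^i$, and let
$$r^i_t(v,a)=\beta^{t-1}\big[v'\mathbf B^ia^i+q^i(v,a)\big].$$
We assume that $q^i$ is bounded and Borel, and that $\mathbf B^i(c^i-b^i)\ne0$. We take $0<\beta\le1$, with $\beta<1$ if $T=\infty$.

**Corollary 1.** *This game has a pure structured PBE that solves (6), and every BNE agrees almost surely with one.*

*Proof:* The kernels are regular by Theorem 1(a). Let $c$ be one action of player $i$ and $b$ the other. Put $z=v'\mathbf B^i(c-b)$, which is linear in $\eta^i(v)$, and take $c_n=c$. For $z>0$,
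$$\Delta(v)\ge\beta^{t-1}z-2\|q^i\|_\infty\sum_{n=t}^T\beta^{n-1}.$$
This is positive on a half-space, so Theorem 2 applies. ∎

The corollary covers both project games of [1, Sec. VI] when each agent has two effort levels and noisy observations. It needs no smallness condition on the interaction between the players, on the noise, or on the horizon.

## VI. Examples

### A. A Condition on the Signals Is Needed

This example is in the spirit of [8], [9], but has a static state. Let $V=\pm1$ be uniform, let $T=2$, and let all actions be $\pm1$. Player 1 observes $V$ and player 2 has no signal. The game is zero-sum, with
$$r^1_1=a^1a^2+\tfrac12a^1v,\qquad r^1_2=-a^2v.$$

Write $\mathbb E[A^1_1|V=v]=\alpha_0+\alpha_1v$. Against a best reply, player 1 receives $-|\alpha_0|+\alpha_1/2-|\alpha_1|$. So the value is $0$, and every BNE has $\alpha_0=\alpha_1=0$. Player 2 must also mix uniformly at time 1, since otherwise a constant action gives player 1 a positive reward.

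All four public histories therefore have positive probability, and they lead to the same $(\xi^2_2,\pi_2)$. A structured strategy of player 2 must ignore $A_1$. But then player 1 earns $1/2$ by playing $A^1_1=V$. Hence there is no structured BNE.

Now let both players observe $V$ in Gaussian noise, however small for player 1 and however large for player 2. By Theorems 1(a) and 3(a), a pure structured BNE exists.

### B. Theorem 3(b) Cannot Be Made Unconditional for Beliefs of the Form (4)

Let $V\in\{0,1\}$ be uniform, let $T=2$, and let the actions be $0$ and $1$. Both players have the canonical kernel $f=N(-1/2,1)$, which is regular. For $\lambda>0$, put
$$G(\lambda)=\mathbb P\big(\lambda e^{X^2_1+X^2_2}>1\,\big|\,V=0\big).$$
This function is strictly increasing, and $0<G(\lambda)\le\lambda$ by Markov's inequality.

Player 2 receives $1$ if her second action equals $V$, and nothing otherwise. Player 1 has
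$$r^1_1=a^1\big[(1-v)G(1)-v\big],\qquad r^1_2=(1-v)a^2.$$

Suppose there is a PBE with beliefs (4). Let $p_c$ be the probability in state $0$ that player 2 guesses $1$ after $A^1_1=c$. Since $\Lambda^1_h$ is positive in both states, $p_c>0$. If $c$ is used, then $p_c=G(\lambda_c)$, where $\lambda_c$ is the likelihood ratio of the action $c$.

Put $k=G(1)+p_1-p_0$. Player 1's gain from action $1$ at time 1 has the sign of $k-e^s$.

- If $k\le0$, she always plays $0$. Then $\lambda_0=1$, so $k=p_1>0$.
- If $k>0$, she plays $1$ when $e^s<k$ and $0$ when $e^s>k$. Then $\lambda_1<k$ and $\lambda_0>1$, so $k<G(\lambda_1)\le\lambda_1<k$.

Both cases are contradictory. This game has no PBE with beliefs (4), structured or not. See [20] for related difficulties with infinite signal sets.

## VII. Conclusion

For finite actions, regular signals and rich rewards, the fixed point equation of [1] is solvable and captures every BNE. For arbitrary rewards, finitely many states and a finite horizon, regular signals still give structured BNE with every BNE outcome.

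We do not know whether structured PBE exist for all rewards when off-path beliefs may rule out states. Continuous action sets, and hence the linear equilibria of [1], are also outside our results.

## Appendix A: Proof of Theorem 1

*Part (a).* Property (R1) is clear. We have
$$P_a\varphi(s)=C e^{-|s|^2/(2\tau_a)}\int e^{s'y/\tau_a}e^{-|y|^2/(2\tau_a)}\varphi(y)\,dy.$$
The integral is a Laplace transform that converges absolutely everywhere, so it is real analytic. A nonzero real analytic function has a null zero set, which gives (R2).

For the same reason, a Gaussian convolved with a finite measure is real analytic. The equality in (R3) thus holds everywhere:
$$N(0,\tau\mathbf I)*\mu=N(0,\tilde\tau\mathbf I)*\tilde\mu,\qquad\text{say with }\tau\le\tilde\tau.$$
Fourier transforms give $\mu=N(0,(\tilde\tau-\tau)\mathbf I)*\tilde\mu$. Since $\mu$ vanishes on a ball, $\tau=\tilde\tau$ and $\mu=\tilde\mu$.

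From now on the model is canonical. Then $\omega\ge1$ and $\omega(s+y)\le\omega(s)\omega(y)$. Let $K_n$ be the closed ball of radius $n$ about $0$.

*Step 1: the regular kernels form a $G_\delta$ set.* We write the failure of each property as a countable union of closed conditions. Throughout, $f^k\to f$ in $\mathfrak F^{\mathcal A_0}$.

(R1) fails exactly when, for some $a$ and $n$, the set $\{f_a=0\}\cap K_n$ has measure at least $1/n$. If each $f^k_a$ has this property, convergence in measure gives the same bound for $\{f_a\le\epsilon\}\cap K_n$. Letting $\epsilon\downarrow0$ shows that the condition is closed.

(R2) fails exactly when, for some $n$, there is $D=\sum_aP_a\varphi_a$ such that $|\varphi_a|\le\omega$, $\max_{K_n}|D|\ge1/n$, and $\{D=0\}\cap K_n$ has measure at least $1/n$. Take such witnesses $D^k,\varphi^k_a$ for $f^k$. Along a subsequence, $\varphi^k_a/\omega\to\varphi_a/\omega$ weak\* in $L^\infty$.

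Replacing $f^k_a$ by $f_a$ changes $D^k(s)$ by at most $\omega(s)\sum_a\int\omega|f^k_a-f_a|$. Also, $\{\omega f_a(\cdot-s):s\in K_n\}$ is compact in $L^1$, so the weak\* convergence is uniform on it. Thus $D^k\to D=\sum_aP_a\varphi_a$ uniformly on $K_n$. For each $\epsilon>0$ and large $k$, the zeros of $D^k$ in $K_n$ lie in $\{|D|\le\epsilon\}$. Hence $D$ is a witness for $f$.

For (R3), fix words $w,\tilde w$, rational balls $B_1,B_2,B_3$, an integer $n$, and a function $\chi$ from a countable uniformly dense subset of $C_c(\mathbb R^d)$. Consider the kernels for which there are positive measures $\mu,\tilde\mu$ with
$$\int\omega\,d(\mu+\tilde\mu)\le n,\qquad \min\{\mu(K_n),\tilde\mu(K_n)\}\ge\tfrac1n,\qquad \mu(B_1)=\tilde\mu(B_2)=0,$$
$$\Big|\int\chi\,d(\mu-\tilde\mu)\Big|\ge\tfrac1n,\qquad f_w*\mu=f_{\tilde w}*\tilde\mu\ \text{ a.e. on }B_3.$$
The union of these countably many sets is the set where (R3) fails.

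Witnesses for $f^k$ have bounded mass, so they converge vaguely along a subsequence. The first four conditions survive vague limits. For the last one, take $\psi\in C_c(B_3)$. The functions $\int\psi(\cdot+y)f^k_w(y)\,dy$ converge uniformly to a continuous function that vanishes at infinity. Hence $\int\psi\,d(f^k_w*\mu^k)\to\int\psi\,d(f_w*\mu)$, and likewise for $\tilde w$. So each of the sets is closed.

*Step 2: a dense family.* Consider the kernels $f_a=p_a*N(0,\tau_a\mathbf I)$ in which each $p_a$ is finitely supported and the $\tau_a$ are linearly independent over $\mathbb Q$.

To approximate a given kernel in $L^1(\omega\,dx)$, first convolve it with Gaussians of small, rationally independent variances. Then approximate each resulting mixture of Gaussians by a finite mixture $\hat f_a$. Finally, translate $\hat f_a$ by the small vector with coordinates $-\log\int e^{x_v}\hat f_a(x)\,dx$, which puts it in $\mathfrak F$. So the family is dense.

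*Step 3: these kernels are regular.* Properties (R1) and (R2) follow as in part (a). The equality in (R3) again extends to all of $\mathbb R^d$.

Write $f_w=p*N(0,\tau\mathbf I)$ and $f_{\tilde w}=\tilde p*N(0,\tilde\tau\mathbf I)$, with $\tau\le\tilde\tau$. Let $\Theta$ be the interior of the convex hull of $0,e_1,\dots,e_d$. For $\mu\in\mathfrak M$, the transform $L_\mu(z)=\int e^{z's}\mu(ds)$ is holomorphic on the tube $\Theta+\mathrm i\mathbb R^d$. It is bounded there by $\int\omega\,d\mu$, and it determines $\mu$. On the tube,
$$L_p(z)L_\mu(z)=e^{(\tilde\tau-\tau)z'z/2}L_{\tilde p}(z)L_{\tilde\mu}(z). \tag{8}$$

If $\tau=\tilde\tau$, rational independence makes $\tilde w$ a rearrangement of $w$, so $p=\tilde p$. Since $L_p\not\equiv0$, we get $\mu=\tilde\mu$.

Suppose $\tau<\tilde\tau$. Then (8) gives
$$|L_p(z)L_\mu(z)|\le Ce^{-(\tilde\tau-\tau)|\operatorname{Im}z|^2/2}.$$
Write $p=\sum_kp_k\delta_{x_k}$. Fix $\vartheta\in\Theta$ and a unit vector $u$ for which the numbers $u'x_k$ are distinct. Fix $r>0$ with $\vartheta+[-r,r]u\subset\Theta$. For every real vector $y$, the function $\zeta\mapsto L_p(\vartheta+\mathrm iy+\zeta u)$ belongs to the family
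$$\sum_k\epsilon_k\,p_k\,e^{\vartheta'x_k}e^{\zeta u'x_k},\qquad|\epsilon_k|=1.$$

Each member of this family is a nonzero entire function. So it has no zero on some circle about $0$ of radius less than $r$. The same circle works for nearby $(\epsilon_k)$. By compactness of the torus, there is $\delta>0$ such that every member has modulus at least $\delta$ on some such circle.

The maximum principle for $L_\mu$ on the enclosed disc now gives
$$|L_\mu(\vartheta+\mathrm iy)|\le C\delta^{-1}e^{-(\tilde\tau-\tau)(|y|-r)_+^2/2}.$$
By Fourier inversion, $e^{\vartheta's}\mu(ds)$ has a real analytic density. It vanishes on a ball, so $\mu=0$, a contradiction. Together with Steps 1 and 2, this proves (b).

*Part (c).* Properties (R1) and (R2) follow as before. In (R3), analyticity gives $L_f^kL_\mu=L_f^{\tilde k}L_{\tilde\mu}$, where $k\le\tilde k$ are the lengths of the words. Cancel $L_f^k$. If $k<\tilde k$, then $\mu=f^{*(\tilde k-k)}*\tilde\mu$ has a positive density, which is impossible. So $k=\tilde k$ and $\mu=\tilde\mu$. Density follows as in Step 2. The $G_\delta$ property follows by restricting Step 1 to uncontrolled kernels. ∎

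## Appendix B: Proof of Lemma 1

*Step 1: from beliefs to measures.* By (5), $\xi_h(s)$ is proportional to $e^{\eta(v)'s}\xi_h(0)(dv)$, and $\xi_h(0)$ is equivalent to $Q_V$. Since $\eta(V)$ lies in no affine hyperplane, $s\mapsto\xi_h(s)$ is injective. This map is Borel, so its range is Borel and its inverse is Borel.

Suppose $\pi^j_h=\pi^j_{\tilde h}$. Then the ranges of $\xi^j_h$ and $\xi^j_{\tilde h}$ meet. By the exponential form, there is a vector $b$ with $\xi^j_{\tilde h}(s)=\xi^j_h(s+b)$ for all $s$. Fix $v$, pull the two laws back by $\xi^j_h$, and cancel the factor $e^{\eta(v)'s}$. This gives
$$m^j_h=C\,\delta_b*m^j_{\tilde h}\quad\text{for some }C>0. \tag{9}$$

*Step 2: a factorization.* Consider a history $h$ at which $m^j_h$ is not reset. By (3) and (R1), it has an a.e. positive density. So an action $c$ is used there exactly when $O_h(c)$ is nonempty.

If only one action is used, (3) simply convolves the measure with $f_a$. If at least two are used, (3) first restricts it to $O_h(a^j)$, and the restriction vanishes on a ball.

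It follows that every measure that is not reset can be written as
$$m^j_h=f_{w_k}*\mu_k,\qquad\mu_l=1_{O_l}\cdot(f_{w_{l-1}}*\mu_{l-1})\quad(1\le l\le k), \tag{10}$$
with nonempty words $w_l$. If player $j$ has no reset along $h$, the root $\mu_0$ is $\delta_0$. Otherwise it is $1_{O_{\bar h}(c)}m^j_{\bar h}$, where $\bar h$ is her last reset history and $c$ is her action there. The sets $O_1,\dots,O_k$ correspond to her actions at the subsequent histories where she uses at least two actions.

Every $\mu_l$ lies in $\mathfrak M$ and vanishes on a ball. The root is finitely supported, and the other $\mu_l$ are absolutely continuous.

*Step 3: uniqueness of the factors.* Suppose (9) holds and neither measure is reset. Mark the factors for $\tilde h$ with tildes. By (R3), $\mu_k=C\delta_b*\tilde\mu_{\tilde k}$.

If $k,\tilde k\ge1$, compare densities. The convolutions in (10) are positive a.e., so $O_k=\tilde O_{\tilde k}+b$ up to a null set. Also,
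$$f_{w_{k-1}}*\mu_{k-1}=f_{\tilde w_{\tilde k-1}}*(C\delta_b*\tilde\mu_{\tilde k-1})\quad\text{a.e. on }O_k.$$
The set $O_k$ contains a ball, so (R3) applies again.

Repeat this argument. A finitely supported measure cannot equal a nonzero absolutely continuous one, so $k=\tilde k$ and $\mu_0=C\delta_b*\tilde\mu_0$.

The two roots thus have the same number of atoms. By (S2), they are both $\delta_0$ or they come from the same pair $(\bar h,c)$. A nonempty finite set is not a nontrivial translate of itself, so $b=0$. Therefore $O_l=\tilde O_l$ up to a null set for every $l$.

*Step 4: conclusion.* Let $h\ne\tilde h$ have the same length and the same public belief. Let $h^\circ$ be their longest common prefix. Choose a player $j$ whose next actions $c^\circ$ and $\tilde c^\circ$ differ.

If one of her measures $m^j_h,m^j_{\tilde h}$ is reset, then by (9) both are finitely supported with the same number of atoms. This contradicts (S2). So Step 3 applies.

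If the common root comes from $(\bar h,c)$, then both histories pass through $\bar h$ and both continue with her action $c$. So $\bar h$ strictly precedes $h^\circ$. Whichever root occurs, she has no reset at or after $h^\circ$ along either history. Both $c^\circ$ and $\tilde c^\circ$ are therefore used at $h^\circ$.

The sets $O_{h^\circ}(c^\circ)$ and $O_{h^\circ}(\tilde c^\circ)$ then occupy the same position in the two factorizations. They are disjoint, open and nonempty, which contradicts Step 3.

Finally, if all actions are always used, then $k$ is the length of $h$. Step 3 shows that $\pi_h$ determines $k$. ∎

## Appendix C: Proof of Lemma 2

Under (4) and given $v$, the opponents' signal histories are independent. By (2) and (3), they choose a profile $a^{-i}$ of used actions with probability $\Lambda^{-i}_{ha}(v)/\Lambda^{-i}_h(v)$. This ratio does not depend on $a^i$. Any other profile has probability zero. After $a$ and the next signal $y$, Bayes' rule gives (4) at $(ha,s+y)$.

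So $(h,s)$ is a controlled Markov process for player $i$. For the profiles in (7), the transition to $(ha,s+y)$ has density $Z_{ha}(s+y)f_a(y)/Z_h(s)$. Multiplying the Bellman equation by $Z_h(s)$ gives (7).

The shortfall of any strategy from the optimum is the expected sum of its nonnegative one-step gaps $(W-U)/Z$. This gives (b).

For $T=\infty$, deleting the rewards after time $n$ changes the value of any strategy at $(h,s)$ by at most
$$\int\sum_{k>n}\max_a|r^i_k(v,a)|\;\xi_h(s)(dv).$$
This bound tends to zero, so both statements pass to the limit.

By (2), each term of (7) equals $P_a\varphi_a$ with
$$\varphi_a=\int\Lambda^{-i}_{ha}(v)\,\ell_{ha}(v,\cdot)\,r^i_t(v,a)\,Q_V(dv)+W_{ha}.$$
We have $|\varphi_a|\le\int\Lambda^{-i}_{ha}\ell_{ha}R\,dQ_V$. In the finite model this is $O(\omega)$. In the Gaussian model, (2) gives $P_a|\varphi_a|\le\int\Lambda^{-i}_{ha}\ell_hR\,dQ_V<\infty$. Thus $U_h(c,\cdot)\in\mathcal D$.

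In (c), the assessment is a PBE by (b). By Lemma 1, we may define $\theta^i_t(\pi_h)(\cdot|\xi^i_h(s))$ as the point mass at the action taken at $(h,s)$. Similarly, set $J^i_t(\pi_h,\xi^i_h(s))=W_h(s)/Z_h(s)$. The next beliefs are $\pi_{ha}$ and $\xi^i_{ha}(s+y)$, and they agree with the Bayes updates wherever those are defined. Dividing (7) by $Z_h(s)$ gives (6). ∎

## Appendix D: Proof of Lemma 3

For a strategy of player $i$, let $\rho^i_{h,c}(x)$ be the product of her own action probabilities along $h$, times her probability of choosing $c$ at $h$. Regard it as an element of $L^\infty(\nu^i_h)$, where $\nu^i_h=f^i_{a_0}\otimes\dots\otimes f^i_{a_{t-1}}$. These functions take values in $[0,1]$ and satisfy
$$\sum_c\rho^i_{\emptyset,c}=1,\qquad\sum_c\rho^i_{ha,c}(x,y)=\rho^i_{h,a^i}(x).$$
Conversely, taking ratios turns any such family into a strategy. The families form a nonempty, convex, compact and metrizable set in the product of the weak\* topologies.

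The expected reward of player $i$ is
$$\sum_t\sum_{h,a}\int r^i_t(v,a)\prod_j\Big(\int\rho^j_{h,a^j}\,\ell^j_h(v,\cdot)\,d\nu^j_h\Big)Q_V(dv),$$
where $h$ ranges over the histories of length $t-1$. Each inner integral is weak\* continuous. For each $t$ and $v$, the products form a probability distribution on $(h,a)$. Dominated convergence, with the bound $R$, shows that the reward is jointly continuous. It is affine in $\rho^i$.

A game with these properties on nonempty compact convex subsets of locally convex spaces has a Nash equilibrium [21]. ∎

## Appendix E: Proof of Theorem 2

Take any BNE, which exists by Lemma 3, and give it passive resets. Fix $i$, $h$ and $c$, and let $\Delta,u,\alpha$ be as in the definition of richness.

We bound $U_h(c,s)$ from below by playing $c$ and then $(c_n)$. For $b\ne c$, we bound $U_h(b,s)$ from above by granting the largest possible reward at all later times. The opponents' current actions have the same law in both cases. Hence
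$$U_h(c,s)-U_h(b,s)\ge\int\Delta(v)\,\Lambda^{-i}_h(v)\,\ell_h(v,s)\,Q_V(dv).$$

At $s=ku$, the right side equals $e^{k\alpha}$ times
$$\int e^{k(u'\eta(v)-\alpha)}\,\Delta(v)\,\Lambda^{-i}_h(v)\,\ell_h(v,0)\,Q_V(dv).$$
Let $k\to\infty$. The integral over $\{u'\eta\le\alpha\}$ stays bounded, because $|\Delta|\le2R$. The integral over $\{u'\eta>\alpha\}$ tends to $+\infty$ by monotone convergence.

So the open set $O_h(c)$ on which $c$ is the unique maximizer of $U_h$ is nonempty. In particular, no difference $U_h(c,\cdot)-U_h(b,\cdot)$ with $b\neq c$ vanishes identically. By Lemma 2(a) and (R2), the sets $O_h(c)$ cover almost all of $\mathbb R^{d_i}$.

Suppose that $h$ has positive probability. The joint law of this event and $x^i$ is $Z_h(s)M^i_h(dx)$. Therefore the BNE chooses a maximizer for $M^i_h$-almost every $x$. Otherwise player $i$ would gain by switching to an optimal continuation at $h$.

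By (R1), $m^i_h$ is equivalent to Lebesgue measure. So every action is used at $h$, and every $ha$ has positive probability. By induction this holds at all histories, and no reset occurs.

Now order the actions, and let each player choose the first maximizer at every $(h,s)$. This changes the strategies only on $M^i_h$-null sets, so it changes no measure and no function $U_h$. The new assessment is sharp. By Lemma 2(c), it is a structured PBE and solves (6). By the last statement of Lemma 1, one map $\theta$ serves for all $t$. ∎

## Appendix F: Proof of Theorem 3

Ordinary purification gives only measurable sets, whereas Lemma 1 needs open ones. The next lemma provides them. A *rule* is a Borel kernel $\sigma(\cdot|s)$ on a player's actions.

**Lemma 4.** *Consider the finite model with a regular kernel. Let $m\in\mathfrak M$ have an a.e. positive density, let $\Psi\subset\mathcal D$ be finite, and let $\sigma$ be a rule. There are disjoint open sets $O(c)$, whose union has null complement, such that*
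$$\int_{O(c)}\psi\,dm=\int\sigma(c|\cdot)\,\psi\,dm\quad\text{for all }c\text{ and all }\psi\in\Psi.$$

*Proof:* A *menu* assigns a nonempty set of actions $K(s)$ to each $s$ in an open set with null complement, and is locally constant there. If $K$ is a menu and $D_c\in\mathcal D$, then $\arg\max_{c\in K(s)}D_c(s)$ is again a menu. Indeed, by continuity and (R2), the signs of all the differences $D_c-D_b$ are locally constant outside a closed null set.

Let $y$ be the vector of integrals on the right side of the claim. Let $Y(K)$ be the convex set of such vectors over all rules that are a.e. supported in $K$. Among the menus with $y\in Y(K)$, which include the full menu, choose one for which $Y(K)$ has the least dimension.

Then $y$ lies in the relative interior of $Y(K)$. If it did not, some linear functional would be nonconstant on $Y(K)$ and maximal at $y$. On rules $\hat\sigma$, this functional has the form $\sum_c\int\hat\sigma(c|\cdot)D_c\,dm$ with $D_c\in\operatorname{span}\Psi$. Its maximizers are exactly the rules supported in $\hat K=\arg\max_{c\in K}D_c$. So $y\in Y(\hat K)$, and $Y(\hat K)$ has smaller dimension, a contradiction.

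The space $\mathcal D$ is infinite-dimensional. To see this, note that $P_a$ multiplies $e^{(\eta(v)+\mathrm i\zeta)'s}$ by a constant that is nonzero for small real $\zeta$. So $\mathcal D$ contains $e^{\eta(v)'s}\cos(\zeta's)$ for all such $\zeta$. Choose $\chi\in\mathcal D\setminus\operatorname{span}\Psi$ and distinct numbers $n_c$.

For $z\in Y(K)$, let $H(z)$ be the maximum of $\sum_cn_c\int\hat\sigma(c|\cdot)\chi\,dm$ over the rules supported in $K$ whose vector of integrals is $z$. The maximum is attained by weak\* compactness, and $H$ is concave. So $H$ has a supergradient at the relative interior point $y$.

Consequently, a rule that attains $H(y)$ maximizes
$$\sum_c\int\hat\sigma(c|\cdot)(n_c\chi-E_c)\,dm$$
over all rules supported in $K$, for some $E_c\in\operatorname{span}\Psi$. The functions $n_c\chi-E_c$ are distinct members of $\mathcal D$. By (R2), their argmax over $K$ is a single-valued menu. The rule agrees with this menu a.e., and the level sets of the menu are the required $O(c)$. ∎

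We also use Richter's theorem [22]. Given finitely many integrable functions on a set with a finite positive measure, there is a finitely supported positive measure on that set with the same integrals.

*Step 1: reduction to rules.* In (a), take a BNE, which exists by Lemma 3, and give it passive resets. In (b), take the given assessment. In both cases the beliefs are proper, so every $m^j_h$ has an a.e. positive density.

Fix a player $j$. Let $\sigma_h(c|s)$ be the conditional expectation of $g^j(c|x,h)$ given $s$, under the normalized measure $M^j_h$. Replacing $g^j$ by these rules leaves every $m^j_h$ unchanged. An action $c$ is used at $h$ exactly when $\sigma_h(c|\cdot)$ is not zero a.e. In case (b), $\sigma_h(\cdot|s)$ is supported on the maximizers of $U_h(\cdot,s)$ for a.e. $s$.

*Step 2: purification.* We treat the finitely many histories of length less than $T$ in order of length. At each stage we preserve all the functions $\Lambda^j$ and all the sets of used actions.

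At an untreated history, the rule is still $\sigma_h$. The measure there is a proper reset or a convolution with some $f_a$, so it has an a.e. positive density. Its used actions are therefore the original ones.

Let $h$ be the next history, at time $t$, with current measure $m$. Consider an extension $\tilde h=ha_t\cdots a_n$ in which $a^j_{t+1},\dots,a^j_n$ are used. For each state $v$, put
$$\psi_{\tilde h,v}=P_{a_t}\Big[\sigma_{ha_t}(a^j_{t+1}|\cdot)\,P_{a_{t+1}}\big[\cdots P_{a_n}\ell_{\tilde h}(v,\cdot)\big]\Big].$$
This function belongs to $\mathcal D$, and for $n=t$ it equals $\ell_h(v,\cdot)$. If $a^j_t$ is also used, then
$$\Lambda^j_{\tilde h}(v)=\int\sigma_h(a^j_t|\cdot)\,\psi_{\tilde h,v}\,dm. \tag{11}$$
For the remaining extensions a later reset intervenes, so $\Lambda^j_{\tilde h}$ depends on neither $m$ nor $\sigma_h$.

Let $\Psi$ consist of all the $\psi_{\tilde h,v}$ and all the $U_h(c,\cdot)$. Apply Lemma 4. Let the new rule choose $c$ on $O_h(c)$, and the first maximizer of $U_h$ on the remaining null set.

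By (11), every $\Lambda^j$ is preserved. Since $\Psi$ contains a positive function, $O_h(c)$ is nonempty exactly when $c$ was used. In case (b),
$$\sum_c\int_{O_h(c)}U_h(c,\cdot)\,dm=\int W_h\,dm.$$
So $c$ is a maximizer a.e. on $O_h(c)$, and by continuity everywhere on it.

*Step 3: labeling the resets.* If $h$ is a reset history of player $j$, we make one more change before moving on. For each used $c$ in turn, split $O_h(c)$ into $k$ disjoint sets of positive measure. Choose $k$ larger than one plus the number of atoms introduced so far. Apply Richter's theorem to $m$ and $\Psi$ on each piece.

Each piece receives at least one atom, because $\Psi$ contains a positive function. Replace $m$ by the sum of all the resulting measures. Lift it to signal histories by $s\mapsto(0,\dots,0,s)$.

The integrals of $\Psi$ over each $O_h(c)$ are unchanged. So are $\Lambda^j_h$, the quantities (11), and the used actions. The choice of $k$ gives (S2).

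*Step 4: conclusion.* Carry out Steps 1–3 for every player. The result is a sharp assessment with the original functions $\Lambda$ and the original used actions. It therefore has the original outcome and the original expected rewards. By (7), it also has the original functions $U$ and $W$.

The best reward available to player $i$ is $\int W_\emptyset f^i_{a_0}$, which is unchanged. So in case (a) the new profile is a BNE, and it is structured by Lemma 1. In case (b), every player chooses a maximizer at every $(h,s)$, and Lemma 2(c) completes the proof. ∎
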